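# Linear and Convex Quadratic Programming in $\widetilde O(n^{\omega}L)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior methods for linear programming take a number of steps proportional to the size parameter $L$, and each step is carried out with $O(L)$ bits. We show that one of these two factors of $L$ can be removed. A deterministic method is given that solves a linear or convex quadratic program with integer data exactly, or determines that it has no solution, in $\widetilde O(n^\omega L)$ bit operations on a random-access machine. Here $n$ is the number of variables plus constraints, $\omega$ is any number exceeding the exponent of matrix multiplication, and $L\ge n$ bounds the binary logarithms of the minors of the primal-dual data. The method solves one regularized primal-dual subproblem, using a separate penalty parameter for each bound. A certified bound on the scaled variables and multipliers allows these parameters to be updated in low precision, and the average working precision is polylogarithmic however ill-conditioned the primal-dual equations become. For semidefinite problems with a primal-dual solution of norm at most $R$, the same idea gives residual $\epsilon$ at a cost that is polynomial in the dimension and nearly linear in $\log(R/\epsilon)$ and the length of the entries.

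**Key words.** Linear programming, convex quadratic programming, bit complexity, primal-dual methods, regularization, augmented Lagrangian methods.

**AMS subject classifications.** 65K05, 68Q25, 90C05, 90C20, 90C22, 90C33

## 1. Introduction

This paper concerns the number of bit operations needed to solve

$$
\text{(QP)}\qquad \underset{x}{\text{minimize}}\;\; g^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax\ge b,\quad x\ge0,
$$

where the data are integers and $H$ is symmetric positive semidefinite. Equalities and free variables can be put in this form by splitting, and $H=0$ gives a linear program. If $y$ is the vector of multipliers for $Ax\ge b$, the optimality conditions are

$$
\text{(LCP)}\qquad w\ge0,\qquad Mw+q\ge0,\qquad w^T(Mw+q)=0,
$$

with

$$
w=\begin{pmatrix}x\\y\end{pmatrix},\qquad M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}g\\-b\end{pmatrix}.
$$

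The analysis uses only that $M$ is an $n\times n$ integer matrix that is *monotone*, i.e., $w^TMw\ge0$ for all $w$.

Let $L\ge n$ be a known integer such that every minor of $(M\;\,q)$ has magnitude at most $2^L$. By Hadamard's inequality, $L$ may be taken to be at most a constant times the length of the input. For $B$-bit entries, it may be taken to be $O(n(B+\log n))$.

Karmarkar's method [13] solves a linear program with $O(n^{3.5}L)$ operations on numbers of $O(L)$ bits. Later work reduced the power of $n$. Vaidya [22] obtained $n^{2.5}$, and the methods of [6, 3, 12] reached $n^\omega$ for the values of $\omega$ then known. A recent preprint [25] gives a randomized method that reaches $n^\omega$ for every $\omega$. These are counts of arithmetic operations. The finite-precision analysis of Ghadiri, Peng and Vempala [9] has one logarithmic factor for the number of steps and another for the word length, and for an exact solution each is of order $L$. To our knowledge, no method of this kind has been shown to need fewer than order $n^\omega L^2$ bit operations. Another recent preprint [26] announces a strongly polynomial method for linear programming. Its operation count does not involve $L$, but it contains the fiftieth power of a dimension.

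The long words are needed because the linear systems become ill-conditioned. Gill and Robinson [10] argue that such ill-conditioning need not harm a primal-dual formulation, and they propose two forms of regularization: a diagonal term in the primal-dual equations, and bounds on the multipliers. Here we use versions of both to show that ill-conditioning adds only logarithmic factors to the cost. The results, all for integer monotone data, are as follows.

1. Problem (LCP), and hence (QP), can be solved exactly, or shown to have no solution, in $\widetilde O(n^\omega L)$ bit operations (Theorem 5.2). For $B$-bit entries this is $\widetilde O(n^{\omega+1}B)$, whereas $n^\omega L^2$ is of order $n^{\omega+2}B^2$ up to logarithms.
2. If $\|M\|,\|q\|\le2^\ell$, the problem with regularization parameter $2^{-\ell}$ can be solved to accuracy $2^{-\ell}$ in $\widetilde O(n^\omega\ell)$ bit operations (Theorem 5.1). This matches the standard bound for inverting the regularized matrix *once* to the same accuracy.
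3. The second result extends to semidefinite constraints, with $n^\omega$ replaced by a polynomial in the dimension (Theorem 5.3).

No assumption is made about rank, interior points or nondegeneracy.

The method combines several known ideas. The schedule of precisions follows the fast Euclidean algorithms of Lehmer and Schönhage [15, 20], which have also been adapted to lattice reduction [17]. It differs from iterative refinement for linear programming [11] in that the matrix, as well as the residual, is renormalized. Individual penalty parameters go back to Powell [19]. Rescaling by means of a certified bound on the solution is in the spirit of Yamnitsky and Levin [24] and Chubanov [5]. The inner iteration uses exponential multipliers [21], the Peaceman–Rachford parametrization [16], and lazy updates as in [13, 3].

The plan of following one inversion by an inexpensive coordinate method appears in [25] (see also [4]), and we do not claim it as new. What is needed here is a deterministic version that tolerates an inverse known to only $O(\log n)$ bits.

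Section 2 defines the regularized problem and its scalings. Section 3 shows how to improve a scaling in low precision, and Section 4 shows how to update the associated inverse. Section 5 gives the algorithm and the main theorems.

### 1.1. Notation and Terminology

We write $\|\cdot\|$ for the two-norm and its induced matrix norm, and $e$ for the vector of ones. We assume that $n\ge2$. A *$p$-bit number* is a multiple of $2^{-p}$ of magnitude at most $2^p$.

Bit operations are counted on a random-access machine with logarithmic cost. The notation $\widetilde O$ suppresses factors polynomial in $\log n$ and in the logarithm of the precision parameter ($p$, $\ell$ or $L$).

Throughout, $\omega>2$ is a number such that integer matrices of order $n$ with $p$-bit entries can be multiplied in $\widetilde O(n^\omega p)$ bit operations. Every number exceeding the exponent of matrix multiplication has this property. Thus $\omega=2.372$ is allowed by [1], and any $\omega>9/4$ by the preprint [18].

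The following parameters are fixed:

$$
\gamma=5000n,\qquad\lambda=4\lceil\log_2\gamma\rceil,\qquad\beta=4\lambda .
$$

They satisfy

$$
\exp(\lambda/2)\ge3\gamma\lambda,\qquad 2^\beta\ge4\exp(2\lambda),\qquad 2^\beta\ge\gamma^{16}. \tag{1.1}
$$

## 2. The Regularized Primal-Dual Problem

Given $\mu>0$, let $M_\mu=M+\mu I$ and consider

$$
(\text{LCP}_\mu)\qquad w\ge0,\qquad z=M_\mu w+q\ge0,\qquad w^Tz=0 .
$$

As $w^TM_\mu w\ge\mu\|w\|^2$, this problem has a unique solution $(w_\mu,z_\mu)$; see [7].

In the case of (QP), introduce slacks $r\ge0$ and set $c=Ax-r-b$. Then $(\text{LCP}_\mu)$ expresses the optimality conditions for minimizing

$$
g^Tx+\tfrac12x^THx+\frac\mu2\|x\|^2+\frac1{2\mu}\|c\|^2+\frac1{2\mu}\|c+\mu y\|^2
$$

over $x\ge0$, $r\ge0$ and $y$. This is the primal-dual augmented Lagrangian of [10], with a zero multiplier estimate and a primal regularization term.

A *scaling* is a pair $(E,F)$ of nonsingular matrices with $E^TF=\tau I$ for some $\tau>0$. Until Section 5.3, both matrices are diagonal with entries that are powers of two. In the variables $u=Ew$ and $v=Fz$, the equation $z=M_\mu w+q$ becomes $v=\widehat Mu+Fq$, where $\widehat M=FM_\mu E^{-1}$ is monotone. Equivalently,

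$$
u=P(u+v)+a,\qquad\text{where}\quad P=(I+\widehat M)^{-1},\quad a=-PFq. \tag{2.1}
$$

We call $T=(P\;\,a)$ the *tableau* of the scaling. Since $(I-P)d=\widehat MPd$, we have

$$
(Pd)^T(I-P)d\ge0\quad\text{for all } d. \tag{2.2}
$$

It follows that $P$, $I-P$ and $I-2P$ have norm at most one.

Let $u^*=Ew_\mu$ and $v^*=Fz_\mu$. The scaling is *admissible* if

$$
e^Tu^*+e^Tv^*\le\gamma. \tag{2.3}
$$

This bound on the variables and multipliers is not imposed as a constraint. The algorithm maintains it as a true statement about the unknown solution.

**Lemma 2.1.** *For an admissible scaling, $\|a\|\le\gamma$ and $\|E^{-1}a-w_\mu\|\le\gamma/(2\sqrt{\tau\mu})$.*

**Proof.** Equation (2.1) gives $a=(I-P)u^*-Pv^*$, so that $\|a\|\le\|u^*\|+\|v^*\|\le\gamma$. The pair $(u,v)=(a,-a)$ satisfies (2.1) and corresponds to $w=E^{-1}a$. Hence

$$
\tau\mu\|w-w_\mu\|^2\le(a-u^*)^T(-a-v^*)\le\tfrac14\|u^*+v^*\|^2\le\tfrac14\gamma^2 .\qquad∎
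$$

The point $E^{-1}a$ solves $(M_\mu+F^{-1}E)w=-q$, so the diagonals of $F^{-1}E$ act as penalty parameters for the bounds. Lemma 2.1 reduces $(\text{LCP}_\mu)$ to finding an admissible scaling with $\tau$ large. No iterate has to be carried from one scaling to the next.

## 3. Improving the Scaling in Low Precision

The procedure below decides, for each index, whether the penalty parameter is to be increased or decreased.

It accumulates trial points $(u,v)$ over the time interval $[0,1]$ in vectors $(U,V)$. Negative components of the sums are opposed by the exponential multipliers

$$
\xi_i=\exp(-\lambda U_i),\qquad\eta_i=\exp(-\lambda V_i).
$$

Only integer approximations $\bar\xi$ and $\bar\eta$ are stored, and these are refreshed only when necessary.

---

**Algorithm 3.1.** Choice of the new scaling

INPUT: an approximate tableau $\widetilde T=(\widetilde P\;\,\widetilde a)$
Set $t=0$; $\;U=V=\bar U=\bar V=0$; $\;\bar\xi=\bar\eta=e$;
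**while** $t<1$ **do**
  $s\leftarrow64e+\bar\xi+\bar\eta$; $\;\;u\leftarrow\widetilde P(s-2e)+\widetilde a+e$; $\;\;v\leftarrow s-u$;
  Let $h$ be the largest of $1,\frac12,\frac14,\dots$ such that $16\lambda h\max\big(\bar\xi_i^{1/2}|u_i|,\,\bar\eta_i^{1/2}|v_i|\big)\le1$ for all $i$;
  $h\leftarrow\min(h,1-t)$; $\;\;t\leftarrow t+h$; $\;\;U\leftarrow U+hu$; $\;\;V\leftarrow V+hv$;
  **for** each $i$ with $64\lambda\bar\xi_i^{1/2}|U_i-\bar U_i|\ge1$ **do**  [refresh]
    $\bar U_i\leftarrow U_i$; $\;\;\bar\xi_i\leftarrow$ a positive integer within $1$ of $\exp(-\lambda U_i)$;
  **for** each $i$ with $64\lambda\bar\eta_i^{1/2}|V_i-\bar V_i|\ge1$ **do**  [refresh]
    $\bar V_i\leftarrow V_i$; $\;\;\bar\eta_i\leftarrow$ a positive integer within $1$ of $\exp(-\lambda V_i)$;
**end while**
OUTPUT: $\mathcal B=\{i:U_i\ge V_i\}$

---

**Theorem 3.1.** *Let $T$ be the tableau of an admissible scaling. Suppose that $\widetilde T$ has $2\beta$-bit entries and that $\|\widetilde T-T\|\le2^{1-\beta}$. Then Algorithm 3.1 can be executed in $\widetilde O(n^2)$ bit operations, and its output satisfies*

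$$
\sum_{i\in\mathcal B}\big(\tfrac14u_i^*+8v_i^*\big)+\sum_{i\notin\mathcal B}\big(8u_i^*+\tfrac14v_i^*\big)\le\gamma. \tag{3.1}
$$

**Proof.** Regard $U$ and $V$ as continuous piecewise-linear functions of $t$ with derivatives $u$ and $v$. The vectors $\xi$ and $\eta$ then vary continuously, while $s$, $u$, $v$, $\bar\xi$ and $\bar\eta$ are constant during each step.

*(i) The stored multipliers.* Let $\rho_i=1/(8\lambda\bar\xi_i^{1/2})$. At the start of a step $|U_i-\bar U_i|<\rho_i/8$, and the step changes $U_i$ by at most $\rho_i/2$. Using $\exp(\lambda\rho_i)-1\le2\lambda\rho_i$, we find that at all times

$$
|\xi_i-\bar\xi_i|\le1+(\bar\xi_i+1)\,2\lambda\rho_i\le1+\tfrac12\bar\xi_i^{1/2}. \tag{3.2}
$$

The same bound holds for $\eta$. Therefore $|s_i-\xi_i-\eta_i|\le66+\frac12(\bar\xi_i^{1/2}+\bar\eta_i^{1/2})$, which gives

$$
\tfrac12\|s-\xi-\eta\|^2\le66^2n+\tfrac12e^Ts. \tag{3.3}
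$$

*(ii) The inexact tableau.* We show by induction that $U,V\ge-\frac12e$ at the start of every step. Assume this up to the start of the current step. Then in every step so far, including the current one, $0\le s_i-2\le3\exp(\lambda/2)$. By (1.1), this implies $\|s-2e\|+\gamma+1\le\exp(\lambda)$.

Define

$$
d=s-2e-u^*-v^*,\qquad f=(\widetilde P-P)(s-2e)+\widetilde a-a .
$$

Then $\|d\|\le\exp(\lambda)$ and $\|f\|\le2^{1-\beta}\exp(\lambda)$. Moreover,

$$
u-e-u^*=Pd+f,\qquad v-e-v^*=(I-P)d-f .
$$

By (2.2) and (1.1), the inner product of these two vectors is at least

$$
f^T(I-2P)d-\|f\|^2\ge-2^{2-\beta}\exp(2\lambda)\ge-1 .
$$

Expanding the product, and using $u^{*T}v^*=0$ and (2.3), we obtain

$$
u^Tv\ge u^Tv^*+v^Tu^*+e^Ts-(\gamma+n+1). \tag{3.4}
$$

*(iii) The potential.* Define

$$
\Psi=\frac1\lambda e^T(\xi+\eta),\qquad\Theta=\xi^T\eta+\tfrac12\|u-\eta\|^2+\tfrac12\|v-\xi\|^2 .
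$$

Both are nonnegative, and $\Psi'=-\xi^Tu-\eta^Tv$. Since $(u-\eta)+(v-\xi)=s-\xi-\eta$, we have the identity

$$
\Psi'+u^Tv+\Theta=\tfrac12\|s-\xi-\eta\|^2 .
$$

Substitute (3.3) and (3.4) and integrate. As $\Psi(0)\le2n$ and $t\le1$,

$$
\Psi(t)+U(t)^Tv^*+V(t)^Tu^*+\int_0^t\big(\Theta+\tfrac12e^Ts\big)\;\le\;\gamma+4360n\;\le\;2\gamma . \tag{3.5}
$$

A step changes each component of $U$ and $V$ by at most $\frac1{16}$, so $U,V\ge-e$ at the end of the current step. Hence $U^Tv^*+V^Tu^*\ge-\gamma$ there, and

$$
\Psi(t)+\int_0^t\big(\Theta+\tfrac12e^Ts\big)\le3\gamma. \tag{3.6}
$$

In particular, $\xi_i,\eta_i\le3\gamma\lambda\le\exp(\lambda/2)$. This gives $U,V\ge-\frac12e$ and completes the induction.

It follows that $s$, $u$ and $v$ are bounded by a polynomial in $n$. Every step but the last therefore has length at least $n^{-O(1)}$, and the algorithm terminates.

*(iv) The output.* At $t=1$, inequalities (3.5) and (2.3) imply

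$$
(U+2e)^Tv^*+(V+2e)^Tu^*\le4\gamma .
$$

All coefficients on the left are at least $1$. Also, $U+V=\int_0^1s\ge64e$, so that $U_i\ge32$ for $i\in\mathcal B$ and $V_i\ge32$ for $i\notin\mathcal B$. Division by $4$ gives (3.1).

*(v) The cost.* In every step but the last, some component moves by more than a quarter of its radius $\rho_i$, and is therefore refreshed. So it suffices to count refreshes.

A component travels at least $\rho_i/8$ before each of its refreshes. Their total number is thus at most

$$
64\lambda\int_0^1\sum_i\big(\bar\xi_i^{1/2}|u_i|+\bar\eta_i^{1/2}|v_i|\big).
$$

Inequality (3.2) implies $\bar\xi_i^{1/2}\le\xi_i+2$ and $2\eta_i\le5\bar\eta_i$. Hence

$$
\bar\xi_i^{1/2}|u_i|\le\bar\xi_i^{1/2}|u_i-\eta_i|+(\xi_i+2)\eta_i\le\tfrac12\bar\xi_i+\tfrac12(u_i-\eta_i)^2+\xi_i\eta_i+5\bar\eta_i .
$$

Together with the symmetric inequality for $v_i$, this bounds the integrand by $11(\Theta+\frac12e^Ts)$. By (3.6), there are $O(\lambda\gamma)=O(n\log n)$ refreshes.

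The first $u$ costs $O(n^2)$ operations. A refresh changes one component of $s$, so $u$ is updated exactly by adding a multiple of one column of $\widetilde P$. Each refresh and each step therefore costs $\widetilde O(n)$ operations.

All stored quantities are $O(\log n)$-bit numbers, because $s$ is an integer vector and the step lengths are multiples of one power of two of size $n^{-O(1)}$. The tests involving square roots are made by squaring. In a refresh, the value $1$ may be used if the argument of the exponential is negative. Otherwise the argument is at most $\lambda/2$, and $O(\lambda)$ terms of the Taylor series suffice. ∎

Given $\mathcal B$, define a new scaling by

$$
(E_{ii},F_{ii})\leftarrow\begin{cases}(\tfrac14E_{ii},\,8F_{ii})&\text{if } i\in\mathcal B,\\[2pt](8E_{ii},\,\tfrac14F_{ii})&\text{if } i\notin\mathcal B.\end{cases} \tag{3.7}
$$

This doubles $\tau$, and (3.1) states that the new scaling is admissible.

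## 4. Updating the Tableau

After $k$ updates, the condition number of $I+\widehat M$ may be exponential in $k$. Computing every tableau from the original data would then lead to a cost quadratic in the number of updates. Instead, we compute each tableau from an earlier one.

The first lemma is a form of the logarithmic stability of recursive inversion [8]. A proof is included for completeness.

**Lemma 4.1.** *If $W$ has $p$-bit entries and $\|W^{-1}\|\le2^p$, then $W^{-1}$ can be computed with error at most $2^{-p}$ in $\widetilde O(n^\omega p)$ bit operations.*

**Proof.** As $W^{-1}=(W^TW)^{-1}W^T$, it is enough to invert a symmetric matrix $S$ with spectrum in $[2^{-c},2^c]$ to accuracy $2^{-k}$, where $c\ge1$ and $k$ are $O(p+\log n)$.

Partition $S$ into halves. The block $S_{11}$ and the Schur complement $\Sigma=S_{22}-S_{21}S_{11}^{-1}S_{21}^T$ also have spectrum in $[2^{-c},2^c]$. Let $\delta=2^{-k-Cc}$, where $C$ is a sufficiently large absolute constant.

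Recursively compute a symmetric $Y_1$ within $\delta$ of $S_{11}^{-1}$. Round $S_{22}-S_{21}Y_1S_{21}^T$, with error at most $\delta$, to a symmetric matrix $\widetilde\Sigma$. Then $\|\widetilde\Sigma-\Sigma\|\le2^{2c+1}\delta$, so the spectrum of $\widetilde\Sigma$ lies in $[2^{-c-1},2^{c+1}]$. Recursively compute $Y_2$ within $\delta$ of $\widetilde\Sigma^{-1}$. It is within $2^{4c+3}\delta$ of $\Sigma^{-1}$.

Each block of $S^{-1}$ is, up to sign, a sum of at most two products of at most five of the matrices $S_{11}^{-1}$, $\Sigma^{-1}$, $S_{21}$ and $S_{21}^T$. All of these have norm at most $2^c$. Substituting $Y_1$ and $Y_2$ and rounding symmetrically gives an error $2^{O(c)}\delta\le2^{-k}$.

Each level of the recursion replaces $(c,k)$ by at most $(c+1,k+Cc)$, so all numbers have $\widetilde O(p)$ bits. Level $j$ involves $O(2^j)$ products of matrices of order $\lceil n/2^j\rceil$, and the bound follows. ∎

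The next result shows that the precision lost in passing between two tableaux depends only on the *ratio* of the scalings. It does not depend on $M$, $\mu$ or the scalings themselves.

**Lemma 4.2.** *Let $T=(P\;\,a)$ and $T'=(P'\;\,a')$ be the tableaux of the scalings $(E,F)$ and $(GE,JF)$, and let the second scaling be admissible. Suppose that $G$, $J$ and their inverses have norm at most $\kappa$. Then*

$$
T'=W^{-1}(PJ^{-1}\;\;a),\qquad\text{where}\quad W=(I-P)G^{-1}+PJ^{-1}. \tag{4.1}
$$

*If $T$ is replaced in this formula by $\widetilde T$, where $\|\widetilde T-T\|\le\delta\le1/(8\kappa^2)$, then the perturbed matrix satisfies $\|\widetilde W^{-1}\|\le4\kappa$, and the result differs from $T'$ by at most $8\kappa^2(\gamma+2)\delta$.*

**Proof.** The new scaled matrix is $\widehat M'=J\widehat MG^{-1}$. As $I-P=P\widehat M$,

$$
W=P(\widehat MG^{-1}+J^{-1})=PJ^{-1}(I+\widehat M').
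$$

Thus $W$ is nonsingular and $W^{-1}P=P'J$. It follows that $W^{-1}a=-P'JFq=a'$, which proves (4.1).

The definition of $W$ now gives $W^{-1}(I-P)=(I-P')G$. Adding the expressions for $W^{-1}P$ and $W^{-1}(I-P)$ yields

$$
W^{-1}=P'J+(I-P')G,\qquad\text{and hence}\qquad\|W^{-1}\|\le2\kappa .
$$

Since $\|\widetilde W-W\|\le2\kappa\delta\le1/(4\kappa)$, we have $\|\widetilde W^{-1}\|\le4\kappa$.

Let $C=(PJ^{-1}\;\,a)$ and let $\widetilde C$ be its perturbed value, so that $\|\widetilde C-C\|\le\kappa\delta$. Then

$$
\widetilde W^{-1}\widetilde C-T'=\widetilde W^{-1}\big(\widetilde C-C-(\widetilde W-W)T'\big).
$$

Lemma 2.1 gives $\|T'\|\le\gamma+1$, and the bound follows. ∎

## 5. Algorithms

### 5.1. The regularized problem

Let $\ell$ be a positive integer with $\|M\|,\|q\|\le2^\ell$, and let $\mu=2^{-\ell}$. Let $K$ be the least power of two with $K\ge9\ell+2\log_2\gamma$.

For $k\ge1$, let $m(k)$ denote the largest power of two that divides $k$, and set $m(0)=2K$. Tableau $k$ is computed to $m(k)\beta$ bits. Thus half of the tableaux use about $\beta$ bits, a quarter use about $2\beta$ bits, and so on.

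---

**Algorithm 5.1.** Primal-dual method with graded precision

INPUT: $M$, $q$, $\ell$
Set $E_0=F_0=2^{-3\ell}I$;
Compute $\widetilde T_0$ from (2.1) with error at most $2^{-m(0)\beta}$;  [the only use of $M$ and $q$]
**for** $k=1,\dots,K$ **do**
  Apply Algorithm 3.1 to a copy of $\widetilde T_{k-1}$ rounded to multiples of $2^{-2\beta}$;
  Obtain $(E_k,F_k)$ from $(E_{k-1},F_{k-1})$ by (3.7);
  $j\leftarrow k-m(k)$; $\;\;G\leftarrow E_kE_j^{-1}$; $\;\;J\leftarrow F_kF_j^{-1}$;
  Evaluate (4.1) at $\widetilde T_j$ with error at most $\frac12 2^{-m(k)\beta}$, giving $\widetilde T_k$ with $2m(k)\beta$-bit entries;
**end for**
OUTPUT: $\widetilde w=E_K^{-1}\widetilde a_K$

---

**Theorem 5.1.** *Let $M$ be a monotone integer matrix and $q$ an integer vector with $\|M\|,\|q\|\le2^\ell$, and let $\mu=2^{-\ell}$. Then Algorithm 5.1 gives $\|\widetilde w-w_\mu\|\le2^{-\ell}$ in $\widetilde O(n^\omega\ell)$ bit operations.*

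**Proof.** Complementarity gives $\mu\|w_\mu\|^2\le-q^Tw_\mu$. Hence $\|w_\mu\|\le2^{2\ell}$ and $\|z_\mu\|\le2^{3\ell+1}$. For the initial scaling, the left side of (2.3) is then at most $3\sqrt n$, so this scaling is admissible.

Let $T_k$ be the exact tableau of $(E_k,F_k)$. We show by induction that $(E_k,F_k)$ is admissible and that

$$
\|\widetilde T_k-T_k\|\le2^{-m(k)\beta}. \tag{5.1}
$$

Suppose that this holds for all indices less than $k$. The rounded copy of $\widetilde T_{k-1}$ has error at most $2^{1-\beta}$. By Theorem 3.1, $(E_k,F_k)$ is admissible.

Write $m=m(k)$. The index $j=k-m$ satisfies $m(j)\ge2m$, so $\widetilde T_j$ has error at most $\delta=2^{-2m\beta}$. Scalings $j$ and $k$ differ by $m$ updates, so Lemma 4.2 applies with $\kappa=\gamma^m$. By (1.1), the inherited error is at most

$$
8\gamma^{2m}(\gamma+2)\,2^{-2m\beta}\le\tfrac12 2^{-m\beta}.
$$

Adding the error of evaluation proves (5.1).

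At termination $\tau=2^{K-6\ell}$. Lemma 2.1 and the choice of $K$ give $\|E_K^{-1}a_K-w_\mu\|\le2^{-\ell-1}$. In addition,

$$
\|E_K^{-1}(\widetilde a_K-a_K)\|\le2^{3\ell}\gamma^K2^{-K\beta}\le2^{-\ell-1}.
$$

This proves the stated accuracy.

The scalings are stored as integer exponents, and each call of Algorithm 3.1 costs $\widetilde O(n^2)$. In iteration $k$, the matrix $\widetilde W$ has $O(m(k)\beta)$-bit entries and $\|\widetilde W^{-1}\|\le4\gamma^{m(k)}$. By Lemma 4.1, $\widetilde T_k$ costs $\widetilde O(n^\omega m(k))$ bit operations. The same bound holds for $k=0$, since $P_0=(I+M_\mu)^{-1}$ has norm at most one. Finally,

$$
\sum_{k=0}^Km(k)=K\big(3+\tfrac12\log_2K\big),
$$

and $K=O(\ell+\log n)$. ∎

If (LCP) has a solution $w^*$, with $z^*=Mw^*+q$, then

$$
0\ge(w_\mu-w^*)^T(z_\mu-z^*)\ge\mu(w_\mu-w^*)^Tw_\mu .
$$

This gives the familiar bound

$$
\|w_\mu\|\le\|w^*\|\quad\text{for all }\mu>0. \tag{5.2}
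$$

**Corollary 5.1.** *Suppose that (LCP) has integer monotone data and a solution of norm at most $R$. Let $0<\epsilon<1$, and let $\ell$ be an integer with $2^\ell\ge(R+2+\|M\|+\|q\|)/\epsilon$. Then a point with $\|\min(w,Mw+q)\|\le\epsilon$ can be found in $\widetilde O(n^\omega\ell)$ bit operations.*

**Proof.** We have $\min(w,z)=w-\Pi(w-z)$, where $\Pi$ is the projection onto the nonnegative orthant. This expression vanishes at $(w_\mu,z_\mu)$. By (5.2), its norm at $(\widetilde w,M\widetilde w+q)$ is at most $(2+\|M\|)\|\widetilde w-w_\mu\|+\mu R\le\epsilon$. ∎

### 5.2. Exact solutions

It is classical that $w_\mu$ converges to the least-norm solution of (LCP) when a solution exists [7]. A quantitative form of this fact gives the main result.

**Theorem 5.2.** *Let $M$ be a monotone $n\times n$ integer matrix and $q$ an integer vector. Suppose that an integer $L\ge n$ is given such that every minor of $(M\;\,q)$ has magnitude at most $2^L$. Then a deterministic algorithm finds the exact least-norm solution of (LCP), or determines that there is no solution, in $\widetilde O(n^\omega L)$ bit operations.*

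**Proof.** Let $Q=4^L$ and $\ell=8L+5$, so that $\mu_0=2^{-\ell}=Q^{-4}/32$. We have $\|M\|,\|q\|\le n2^L\le2^\ell$. Theorem 5.1 therefore provides $\widetilde w$ within $\mu_0$ of $w_{\mu_0}$ at the stated cost.

Every minor of $(M_\mu\;\,q)$ is a sum of at most $2^n$ terms, each a signed power of $\mu$ times a minor of $(M\;\,q)$. It is thus an integer polynomial in $\mu$ whose coefficients have magnitudes summing to at most $Q$. If it is not identically zero, it has the form

$$
\mu^{k}\big(c+\mu\varphi(\mu)\big),\qquad1\le|c|\le Q,\qquad|\varphi(\mu)|\le Q\ \text{ on }(0,1],
$$

with $c$ an integer. We call $k$ its *order*. On $(0,\mu_0]$, the factor in parentheses has constant sign, and its magnitude lies in $[\frac12,Q]$.

Let $\mathcal S$ be the support of $w_{\mu_0}$. Consider the solution of $z=M_\mu w+q$ with $z_i=0$ for $i\in\mathcal S$ and $w_i=0$ otherwise. By Cramer's rule, its remaining components are signed minors of $(M_\mu\;\,q)$ divided by $\det(M_\mu)_{\mathcal S\mathcal S}$, which is positive. They are nonnegative at $\mu_0$, and hence on all of $(0,\mu_0]$. These ratios therefore give $(w_\mu,z_\mu)$ throughout that interval.

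Let $k$ be the order of the denominator. There are two cases.

1. Some nonzero numerator of $w_\mu$ has order less than $k$. The corresponding component is then at least $1/(2Q\mu)$. By (5.2), (LCP) has no solution. In this case $\max_i\widetilde w_i\ge16Q^3-1$.

2. Otherwise, $[w_\mu]_i=(c_i+\mu\varphi_i)/(c_0+\mu\varphi_0)$, where $c_i$ and $c_0$ are integers, $|c_i|\le Q$, $1\le c_0\le Q$ and $|\varphi_i|,|\varphi_0|\le Q$. The limit $w^\circ_i=c_i/c_0$ solves (LCP) by continuity, and it has least norm by (5.2). Moreover,
$$
|\widetilde w_i-w_i^\circ|\le\mu_0+4Q^2\mu_0\le\tfrac14Q^{-2}.
$$
In this case $\max_i\widetilde w_i\le Q+1$.

The size of $\widetilde w$ distinguishes the two cases. In the second, $w_i^\circ$ is the only fraction with denominator at most $Q$ that lies within $\frac14Q^{-2}$ of $\widetilde w_i$. By Legendre's theorem, it is the last continued-fraction convergent of $\widetilde w_i$ with denominator at most $Q$. This convergent can be found in time nearly linear in the length of $\widetilde w_i$ [20, 23]. Recovering all components costs $\widetilde O(nL)$ bit operations. ∎

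For (QP), the output is an optimal $x$ together with its multipliers. If there is no solution, then (QP) is infeasible or unbounded. A second run with $H=0$ and $g=0$ decides which.

### 5.3. Semidefinite constraints

Now let $w$ and $z$ be symmetric matrices of order $N\ge2$, with the trace inner product and the Frobenius norm. Interpret the inequalities in (LCP) and $(\text{LCP}_\mu)$ in the semidefinite order. Let $q$ be an integer matrix, and let $M$ be a monotone linear operator that maps integer matrices to integer matrices. Strong monotonicity again gives a unique solution $w_\mu$.

This format includes the optimality conditions for minimizing $\langle C,X\rangle$ subject to $\langle A_i,X\rangle\ge b_i$ and $X\succeq0$. In that case $X$ is the leading block of $w$, and the multipliers form the rest of its diagonal. Polynomial bit bounds for semidefinite programs with suitable bounds on the feasible region are known [14]. The point of the next result is the nearly linear dependence on $\ell$.

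**Theorem 5.3.** *In the semidefinite setting, suppose that $\|M\|,\|q\|\le2^\ell$ and $\mu=2^{-\ell}$. Then $w_\mu$ can be computed to within $2^{-\ell}$ in $N^{O(1)}\,\widetilde O(\ell)$ bit operations.*

**Proof.** Set $\gamma=5000N$. Scalings are now pairs of operators given by scaled congruences, and admissibility means $\operatorname{tr}u^*+\operatorname{tr}v^*\le\gamma$. Lemmas 2.1 and 4.2 hold with the same proofs. We first replace Theorem 3.1.

For an admissible scaling, there are positive-definite matrices $u$ and $v$ with

$$
v=64u^{-1},\qquad v-I=\widehat M(u-I)+Fq .
$$

Indeed, $u$ is the zero of the sum of a strongly monotone affine map and the subdifferential of $-64\log\det$. Expanding $\langle u-I-u^*,v-I-v^*\rangle\ge0$ gives

$$
\langle v,u^*\rangle+\langle u,v^*\rangle+\operatorname{tr}(u+v)\le65N+\gamma\le2\gamma. \tag{5.3}
$$

In particular, the eigenvalues of $u$ and $v$ lie in $[32/\gamma,2\gamma]$.

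Let $S$ be symmetric with $v/16\preceq S^2\preceq v/4$, so that also $S^{-2}\preceq u/4$. Update the scaling by the operators

$$
G:X\mapsto2SXS,\qquad J:X\mapsto2S^{-1}XS^{-1}.
$$

By (5.3), the new scaling is admissible. The value of $\tau$ is multiplied by $4$, and $G$, $J$ and their inverses have norm at most $\gamma$. Any symmetric approximation of $(v/8)^{1/2}$ with a sufficiently small error $N^{-O(1)}$ may serve as $S$. Hence $S$ can be given $O(\log N)$-bit entries.

To approximate $v$, define $\psi(D)=(D^2+256I)^{1/2}$. Then $\psi(u-v)=u+v$, and (2.1) shows that $D^\circ=u-v$ is a fixed point of

$$
\Phi(D)=(2P-I)\big(\psi(D)-2I\big)+2a .
$$

If symmetric matrices $D$ and $D'$ have orthonormal eigenpairs $(\alpha_i,x_i)$ and $(\alpha_j',x_j')$, then

$$
\|\psi(D)-\psi(D')\|^2=\sum_{i,j}\big(\psi(\alpha_i)-\psi(\alpha'_j)\big)^2(x_i^Tx_j')^2 .
$$

We have $\|D^\circ\|\le2\gamma$, and the scalar function satisfies $|\psi'|\le1-\gamma^{-2}$ on $[-5\gamma,5\gamma]$. Thus $\Phi$ is a contraction with factor $1-\gamma^{-2}$ on the ball of radius $3\gamma$ about $D^\circ$.

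Iterate from $D=0$, with error at most $\delta\le1/\gamma$ in each evaluation. The iterates stay in the ball, and after $j$ steps the error is at most $2\gamma(1-\gamma^{-2})^j+\gamma^2\delta$. Finally, $v=\frac12(\psi(D^\circ)-D^\circ)$.

Every square root required is that of a matrix with spectrum between $N^{-O(1)}$ and $N^{O(1)}$. Polynomially many terms of the binomial series give it to accuracy $N^{-O(1)}$. Let $\beta$ be a sufficiently large multiple of $\lceil\log_2\gamma\rceil$, with $2^\beta\ge\gamma^{16}$. Then $S$ can be computed in $N^{O(1)}$ bit operations from any $2\beta$-bit tableau with error at most $2^{1-\beta}$.

Now run Algorithm 5.1 with this update. The admissibility and accuracy arguments of Theorem 5.1 apply as written, and $\tau$ is only larger.

It remains to bound the cost. A composition of $m$ updates is determined by a product of $m$ matrices $S$, which is formed exactly with a balanced product tree. The inverses, and formula (4.1), are evaluated exactly by fraction-free elimination [2] and then rounded. Iteration $k$ thus uses $N^{O(1)}\widetilde O(m(k))$ bit operations. Summing over $k$ completes the proof. ∎

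Corollary 5.1 carries over with this cost and the same proof. The residual is $\|w-\Pi(w-Mw-q)\|$, where $\Pi$ is now the projection onto the semidefinite cone.

## 6. Conclusion

Linear and convex quadratic programs with integer data can be solved exactly in $\widetilde O(n^\omega L)$ bit operations. Two facts make this possible. First, a bound on the scaled variables and multipliers allows the next penalty parameters to be chosen from $O(\log n)$ bits of each entry of the tableau. Second, the conditioning of a tableau update depends only on how much those parameters have changed. High precision is therefore needed only rarely.

The results are worst-case bounds for dense problems. The constants are large, sparsity is not exploited, and no claim is made about practical performance. The number of arithmetic operations still depends on $L$, and the semidefinite result concerns approximate solutions only.
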